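\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Spurious Valleys of One-hidden-layer ReLU Networks\\ Are Shallow or Low}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population risk of a one-hidden-layer ReLU network can have spurious valleys at every width. We show that, for Gaussian inputs, nearly linear overparametrisation removes them up to a factor $1+\varepsilon$ in the excess risk. If $k$ neurons can achieve excess risk below $c$, then any two networks of width $p$ with excess risk at most $c$ are joined by a path along which it stays at most $(1+\varepsilon)c$, where $\varepsilon=(k/p+p^{-1/2})\,\mathrm{polylog}(p)$. The bound holds in every input dimension, for all square integrable labels, and on the whole parameter space, with no regulariser and no bound on the weights. It extends to a larger class of inputs, but fails for arbitrary ones. The proof rests on a pruning theorem: every network of width $p$ can be deformed so as to free $k$ neurons with relative error $\sqrt{k/p}$, up to logarithmic factors. This rate is optimal.
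\end{abstract}

\section{Introduction}

Neural networks are trained by local descent on non-convex objectives, and training becomes more reliable when the network is somewhat wider than the task requires. Independently trained solutions are also found to be joined by paths on which the loss barely increases \citep{draxler,garipov}. A basic question is whether this is a property of the whole loss surface, and how much overparametrisation it takes.

Consider a network with $p$ hidden units and its population risk,
\begin{equation}\label{eq:model}
\Phi(x;\theta)=\sum_{i=1}^p u_i\,\sigma(\ip{w_i}{x}),\qquad L(\theta)=\E\,|\Phi(X;\theta)-Y|^2 .
\end{equation}
\citet{vbb} studied the \emph{spurious valleys} of $L$, the components of sub-level sets from which the optimum cannot be reached without climbing. They proved that there are none when the neurons span a space of d, and asked how deep valleys are for less adversarial data. Their answer uses random features. It concerns randomly drawn first layers and the very large widths needed by kernel methods, and they left moderate overparametrisation open.

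We bound the depth of all valleys, at widths close to those needed merely to represent a good solution. The difficulty is that small risk does not imply small weights. Two nearly parallel neurons with huge opposite weights approximate a discontinuous function, three can form a thin spike, and such cancellations can be nested at many scales. A priori, all $p$ neurons could take part in one cancellation, so that none can be spared. We show that this does not happen for Gaussian inputs: a constant fraction of the neurons always lie in groups of bounded size, each of which can be simplified at small cost.

\paragraph{Summary of contributions}
\begin{itemize}
\item Every spurious valley is shallow or low. Either its depth is a fraction at most $(k/p+p^{-1/2})\,\mathrm{polylog}(p)$ of its excess risk, or its bottom is at least as good as the best network of width $k$ (Theorem~\ref{thm:main}). For labels generated by $k$ neurons, all valleys are shallow. For arbitrary fixed labels, all energy barriers vanish as $p\to\infty$.
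\item Every network can be pruned along a continuous path, whatever its weights (Theorem~\ref{thm:prune}). Hence the segment in function space from any network to a narrow one can be followed in parameter space, up to a small relative error.
\item The error in following segments is optimal up to logarithmic factors, and up to a constant in the plane. Neither alternative in ``shallow or low'' can be dropped, and some assumption on the inputs is necessary (Propositions~\ref{prop:sharp} and~\ref{prop:irregular}).
\end{itemize}

\paragraph{Related works}
Absence of valleys for general data is known when the width reaches the number of samples or the dimension of the span of the neurons \citep{vbb,nguyen}. These results do not apply to the population risk of ReLU networks. The closest work is that of \citet{freeman}. By merging nearby neurons, they proved that the sub-level sets of a regularised risk are asymptotically connected, with barriers of order $p^{-1/n}$ in input dimension $n$. \citet{baturin} derives rates for regularised risks from approximation rates. Low barriers are also known between solutions that are stable under dropout \citep{kuditipudi}, and between those found by SGD in the mean-field regime \citep{shevchenko}. These bounds are additive, and they restrict the weights or the endpoints. To our knowledge, it was not known whether the barriers of the unregularised risk~\eqref{eq:model} tend to zero for Gaussian inputs.

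Several ideas in our proof have precedents. Freeing neurons and then using convexity is the scheme of \citet{freeman} and \citet{vbb}. Test functions that isolate neurons were used by \citet{zhou}, and \citet{chen} group close neurons at several scales in order to learn narrow networks. Our Lemma~\ref{lem:cluster} is a multi-scale relative of the eigenvalue bounds for separated points of \citet{ball}. The exact orthogonality behind it reflects the local inversion of the spherical Radon transform in even dimension \citep{helgason}. We also use the projections of \citet{jl} and Maurey's sampling argument \citep[see][]{barron}.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} defines valleys and the class of inputs. Section~\ref{sec:pos} states the positive results and Section~\ref{sec:neg} the negative ones. Section~\ref{sec:future} lists open questions. Complete proofs are in the appendices.

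\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}_X$ for the norm and inner product of $L^2_X$. The vector $Z$ is standard Gaussian in $\R^n$. A function $h$ is \emph{homogeneous} if $h(tx)=th(x)$ for all $t>0$. The letters $C,C_0,C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. All paths are continuous.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}
Let $X\in\R^n$, $n\ge2$, and $Y\in\R$ be square integrable. We consider \eqref{eq:model} with $\sigma(z)=z_+$ and $\theta=(u,W)\in\Theta=\R^p\times\R^{p\times n}$. Biases correspond to a constant coordinate in $X$.

Let $V_k$ be the set of functions computed by networks of width $k$. Let $f^*$ be the orthogonal projection of $\E[Y\,|\,X]$ onto the closure of the linear space $\bigcup_kV_k$. The \emph{excess risk} and its best value at width $k$ are
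\[
E(\theta)=\|\Phi(\cdot\,;\theta)-f^*\|^2,\qquad E_k=\inf_{g\in V_k}\|g-f^*\|^2 .
\]
Thus $L-E$ is constant, and $E_k$ decreases to $0$.

\begin{definition}
Let $\Omega(c)=\{\theta\in\Theta:E(\theta)\le c\}$. A \emph{spurious valley of level $c$} is a path-connected component $U$ of $\Omega(c)$ whose \emph{bottom} $E(U)=\inf_UE$ is larger than $E_p$.
\end{definition}

We use infima, as in \citet{arjevani}, because a global minimum need not exist. We regard a valley as shallow when $c/E(U)$ is close to $1$.

\subsection{Regular inputs}
The reader may keep in mind the case $X=Z$. The proofs use only the following two comparisons with it.

\begin{definition}\label{def:reg}
Let $\kappa\ge1$. The input $X$ is \emph{$\kappa$-regular} if there is an invertible matrix $A$ such that every measurable homogeneous $h:\R^n\to\R$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\E[h(Z)^2\one\{Z_1>0\}]\le\kappa\,\E\,h(AX)^2$;
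\item $\E\,h(AX)^2\le\E\,h(Z)^2$, if $h$ is a function of at most three linear forms.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:examples}
The following inputs are $\kappa$-regular.
\begin{enumerate}[label=(\alph*)]
\item Invertible linear images of non-zero rotation invariant vectors, with $\kappa=1$. This includes all non-degenerate centred Gaussians.
\item $S+\delta Z$, where $S$ is centred, independent of $Z$ and satisfies $|S|\le R$, with $\kappa=6e^{R^2/\delta^2}$.
\item $(1,T)$, where $T\in\R^{n-1}$ has the Student density proportional to $(1+|t|^2)^{-(n+2)/2}$, with $\kappa=1$. This is a model with biases.
\item Any $X$ whose density is bounded, has bounded support and is bounded away from zero near the origin, with some finite $\kappa$.
\end{enumerate}
\end{lemma}

\section{Regular inputs and absence of deep spurious valleys}\label{sec:pos}

In this section $X$ is $\kappa$-regular, $C_0$ is a sufficiently large absolute constant, and
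\[
\Lambda=\kappa\,\bigl(2+\min\{n,\log p\}\bigr)^{C_0}.
\]
For Gaussian inputs, $\Lambda$ is polylogarithmic in $p$ uniformly in the dimension, and it is bounded when the dimension is fixed.

\begin{theorem}\label{thm:main}
Let $1\le k\le p/C_0$ and
\[
\varepsilon=\Lambda\Bigl(\frac kp+\frac1{\sqrt p}\Bigr).
\]
For every $c>E_k$, any two points of $\Omega(c)$ are joined by a path in $\Omega((1+\varepsilon)c)$. In particular, every spurious valley $U$, of any level $c$, satisfies
\[
c\le(1+\varepsilon)\max\{E(U),E_k\}.
\]
\end{theorem}

\paragraph{Sketch of the proof}
We join a given network $f$ to a good network $g$ of width $k$. It is enough to free $k$ neurons of $f$ with little change in the function, because the segment to $g$ can then be followed. View the neurons of $f-g$ as points of projective space. To each isolated cluster of points we attach test functions that measure its total weight vector and annihilate all other neurons exactly. Different clusters get orthogonal test functions. By Bessel's inequality, most clusters have weight about $\|f-g\|/\sqrt p$ or less, in a norm adapted to their scale. This yields order $p$ disjoint groups of neurons, each of which can be simplified at about that cost. A random correction makes the errors add in squares.

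\medskip
\citet{vbb} call the number of neurons needed to represent every network the lower intrinsic dimension. They conjectured that, when it is finite, a width of that order excludes spurious valleys. For the ReLU it is infinite, but the number $\min\{k:E_k<c\}$ needed to reach a given level $c>0$ is finite. Theorem~\ref{thm:main} says that a width nearly linear in this number connects the sub-level set, up to a factor $1+\varepsilon$. For instance, if $E_k$ is of order $k^{-\alpha}$, then all valleys of a fixed relative depth are within a polylogarithmic factor of the global optimum.

\begin{corollary}[Teacher networks]\label{cor:teacher}
Suppose that $\E[Y\,|\,X]$ is a network of width $k\le p/C_0$. Then every spurious valley $U$ of level $c$ satisfies $c\le(1+\varepsilon)E(U)$, with $\varepsilon$ as in Theorem~\ref{thm:main}.
\end{corollary}

\paragraph{Comparison with previous works}
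Gaussian teacher--student problems have spurious local minima. \citet{safran} proved this for fixed output weights, and observed in experiments that mild overparametrisation makes such minima much rarer. Theoretical accounts of this effect treat symmetric families of minima \citep{field}, a region of small loss for teachers with separated neurons \citep{zhou}, or planar teachers and non-negative students \citep{zimmermann}. Corollary~\ref{cor:teacher} does not exclude local minima. It bounds the barrier around every one of them, for every teacher, at every scale of the loss.

\medskip
Define the largest barrier at width $p$ by
\[
\beta_p=\sup_{\theta,\theta'\in\Theta}\ \inf_{\text{paths from $\theta$ to $\theta'$}}\Bigl(\max_tL(\theta_t)-\max\{L(\theta),L(\theta')\}\Bigr).
\]

\begin{corollary}[Asymptotic connectivity]\label{cor:conn}
For every square integrable $Y$ we have $\beta_p\to0$ as $p\to\infty$. If $f^*$ lies in the closed convex hull of $\{g\in V_1:\|g\|\le B\}$, then $\beta_p\le4\Lambda B^2/\sqrt p$ for all $p\ge4C_0^2$.
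\end{corollary}

This is the asymptotic connectivity of \citet{freeman} without a regulariser, and with a rate that does not degrade with the dimension. The number $B$ restricts only the target. The two endpoints are arbitrary.

\subsection{Pruning without norm constraints}
Theorem~\ref{thm:main} follows from a statement that involves neither labels nor a loss.

\begin{theorem}[Pruning]\label{thm:prune}
Let $1\le k\le p/C_0$, $f=\Phi(\cdot\,;\theta)$ and $\psi\in L^2_X$. Let $g\ne f$ be any network of width at most $p/C_0$. There is a path from $\theta$ to a parameter with $w_i=0$ for at least $k$ indices $i$, along which $e_t=\Phi(\cdot\,;\theta_t)-f$ satisfies
\[
\|e_t\|\le\frac14\sqrt{\frac{\Lambda k}p}\,\|f-g\|,\qquad
|\ip{\psi}{e_t}_X|\le\frac14\sqrt{\frac\Lambda p}\,\|\psi\|\,\|f-g\| .
\]
\end{theorem}

Maurey's argument gives an error proportional to $\sum_i|u_i||w_i|$, which can be arbitrarily large compared with $\|f\|$. Here the error is proportional to the distance from $f$ to the narrow networks, which is at most $\|f\|$.

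\begin{corollary}[Lifting of segments]\label{cor:lift}
Let $\theta,\theta'\in\Theta$ compute functions $f\ne g$, and let $\theta'$ have at most $k$ non-zero output weights, where $1\le k\le p/C_0$. There is a path from $\theta$ to $\theta'$ along which the network stays within $\sqrt{\Lambda k/p}\,\|f-g\|$ of the segment $[f,g]\subset L^2_X$.
\end{corollary}

In particular, for any convex $1$-Lipschitz loss, such as the logistic or hinge loss, the barrier between $\theta$ and $\theta'$ is at most $\sqrt{\Lambda k/p}\,\|f-g\|$.

\section{Presence of spurious valleys and limits of the bounds}\label{sec:neg}

We first test the conclusions of Section~\ref{sec:pos}, and then its hypothesis.

\begin{proposition}\label{prop:sharp}
Let $X$ be standard Gaussian in $\R^2$ and $p\ge8$.
\begin{enumerate}[label=(\alph*)]
\item For $3\le k\le p$ there are distinct $f\in V_p$ and $g\in V_k$ such that every path of networks of width $p$ from $f$ to $g$ reaches distance $C^{-1}\sqrt{k/p}\,\|f-g\|$ from $[f,g]$.
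\item For some $Y$ there is a spurious valley $U$ of level $c$ with $E(U)\ge4E_5$ and $c\ge(1+1/(Cp))E(U)$.
\item For some $Y$ there is a spurious valley $U$ of level $c\ge(1+1/C)E(U)$.
\end{enumerate}
\end{proposition}

By (a), the rates in Corollary~\ref{cor:lift} and in the first bound of Theorem~\ref{thm:prune} are optimal up to the factor $\Lambda$. By (b), valleys that are not low exist at every width. By (c), so do valleys that are not shallow.

\begin{proposition}\label{prop:irregular}
For all $p\ge2$ and $M>1$ there is a finitely supported $X$, with labels generated by one neuron, for which some spurious valley $U$ has level $c\ge M\,E(U)$.
\end{proposition}

\paragraph{Discussion and comparison with previous works}
Proposition~\ref{prop:sharp} places two parts of the target on disjoint sets of inputs, as \citet{vbb} do. Proposition~\ref{prop:irregular} is a simple variant of the datasets with disconnected minimisers of \citet{kuditipudi}. It shows that Corollary~\ref{cor:teacher} has no distribution-free version, whatever the width.

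\section{Future directions}\label{sec:future}

For fixed $k$, we have placed the worst relative depth of a valley above $E_k$ between $1/p$ and $p^{-1/2}$, up to logarithms. We do not know the true rate. Our exponent $C_0$ is large, and we have not tried to reduce it.

Definition~\ref{def:reg} does not cover Gaussian inputs with biases, nor empirical distributions. In the first case our test functions would annihilate distant neurons only approximately, which is not enough when weights are unbounded. Several outputs, deeper networks and smooth activations are also open.

Finally, our results concern the existence of paths. They do not show that a descent algorithm finds them efficiently.

\begin{thebibliography}{99}\small
\bibitem[Arjevani and Field(2022)]{field} Y.~Arjevani and M.~Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088, 2022.
\bibitem[Arjevani et~al.(2025)]{arjevani} Y.~Arjevani, J.~Bruna, J.~Kileel, E.~Polak and M.~Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.
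\bibitem[Ball(1992)]{ball} K.~Ball. Eigenvalues of Euclidean distance matrices. \emph{J. Approx. Theory}, 68, 1992.
\bibitem[Barron(1993)]{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Baturin(2026)]{baturin} S.~Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
\bibitem[Chen et~al.(2023)]{chen} S.~Chen, Z.~Dou, S.~Goel, A.~Klivans and R.~Meka. Learning narrow one-hidden-layer ReLU networks. \emph{COLT}, 2023.
\bibitem[Draxler et~al.(2018)]{draxler} F.~Draxler, K.~Veschgini, M.~Salmhofer and F.~Hamprecht. Essentially no barriers in neural network energy landscape. \emph{ICML}, 2018.
\bibitem[Freeman and Bruna(2017)]{freeman} C.~D. Freeman and J.~Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
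\bibitem[Garipov et~al.(2018)]{garipov} T.~Garipov, P.~Izmailov, D.~Podoprikhin, D.~Vetrov and A.~G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. \emph{NeurIPS}, 2018.
\bibitem[Helgason(1999)]{helgason} S.~Helgason. \emph{The Radon Transform}. Birkh\"auser, second edition, 1999.
\bibitem[Johnson and Lindenstrauss(1984)]{jl} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem[Kuditipudi et~al.(2019)]{kuditipudi} R.~Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. \emph{NeurIPS}, 2019.
\bibitem[Nguyen(2019)]{nguyen} Q.~Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem[Safran and Shamir(2018)]{safran} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
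\bibitem[Shevchenko and Mondelli(2020)]{shevchenko} A.~Shevchenko and M.~Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. \emph{ICML}, 2020.
\bibitem[Venturi et~al.(2019)]{vbb} L.~Venturi, A.~S. Bandeira and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 20, 2019. arXiv:1802.06384.
\bibitem[Vershynin(2012)]{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem[Zhou et~al.(2021)]{zhou} M.~Zhou, R.~Ge and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. \emph{COLT}, 2021.
\bibitem[Zimmermann et~al.(2026)]{zimmermann} J.~P. Zimmermann, A.~Balakin, M.~Grillo and G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
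\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:pos}}

\paragraph{Notations}
The matrix $A$ of Definition~\ref{def:reg} can be absorbed in $W$, so we take $A=I$. Put $\nu=2+\min\{n,\log p\}$. We write $x\lesssim y$ if $x\le\nu^Cy$.

A \emph{neuron} is a pair $(s,a)\in\{\pm1\}\times\R^n$. It computes $s\sigma_a$, where $\sigma_a(x)=\sigma(\ip ax)$. Every parameter can be moved to one with all $u_i=\pm1$ without changing the function. Indeed, we rescale if $u_i\neq0$, and otherwise move $w_i$ to $0$ and then $u_i$ to $1$. A neuron with $a=0$ is \emph{free}, and its sign can be changed at will. Two neurons $(1,a)$ and $(-1,-a)$ form a \emph{linear pair}, which computes $\ip a\cdot$. Two linear pairs with vectors $a,a'$ can be moved through $a+ta'$ and $(1-t)a'$. This frees two neurons and does not change the function.

For non-zero vectors let $d(a,a')=\min\{\angle(a,a'),\pi-\angle(a,a')\}$. This is the geodesic metric on the space of lines through the origin. We write $B(w,\rho)$ for its open balls, and say that a neuron lies in a ball if its line does. For a unit vector $w$ and $\rho>0$ define a cone and a norm by
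\[
K(w,\rho)=\{a:\angle(a,w)\le\rho\}\cup\{0\},\qquad
[b]_{w,\rho}=\rho^{1/2}\bigl(\rho|b|+|b^\perp|\bigr),\quad b^\perp=b-\ip bw w .
\]
The convex hull of $K(w,\rho)$ is contained in $K(w,2\rho)$, which is all of $\R^n$ when $\rho\ge\pi/2$. We also use the following facts.
\begin{enumerate}[label=(N\arabic*)]
\item $[b]_{w,\rho}\le[b]_{w,\rho'}\le(\rho'/\rho)^{3/2}[b]_{w,\rho}$ for $\rho\le\rho'$. If $d(w,w')\lesssim\rho$, then $[b]_{w',\rho}\lesssim[b]_{w,\rho}$.
\item If $a\in K(w,\rho)$, then $\rho^{3/2}|a|\le[a]_{w,\rho}\le2\rho^{3/2}|a|$.
\item If $a\in K(w,\rho)$ and $[b]_{w,\rho}\le\frac14[a]_{w,\rho}$, then $a+b\in K(w,5\rho)$.
\end{enumerate}
The first two follow from the definitions. For (N3) we may assume $\rho<\pi/5$. By (N2), $|b|\le|a|/2$ and $|b^\perp|\le\rho|a|/2$. So $\ip{a+b}w\ge0$ and $|(a+b)^\perp|\le3\rho|a+b|$, which proves it.

\subsection{An inequality for isolated clusters}

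Consider at most $2p$ neurons $(s_j,a_j)$ with $a_j\ne0$, and a number $D\ge4$. A \emph{cluster} is a ball $B(w,\rho)$, with $|w|=1$ and $\rho\le\pi/4$, that contains at least one neuron and whose neurons are all within distance $\rho/D$ of $w$. These neurons fall into two \emph{sides}, according to the sign of $\ip{a_j}w$. Let $b_+$ and $b_-$ be the sums of $s_ja_j$ over the positive and negative sides. The \emph{moment} of the cluster is $b=b_+-b_-$.

\begin{lemma}\label{lem:cluster}
Let $H(x)=\sum_js_j|\ip{a_j}x|$. For a suitable $D=\nu^{C}$, every family of disjoint clusters satisfies
\[
\sum_{\text{clusters}}[b]_{w,\rho}^2\lesssim\E\,H(Z)^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: profiles with vanishing moments.}
Let $m\ge4$ be even. Put $z_0=1/(2(m+1)^2)$ and $I=\{z:z_0\le|z|\le1\}$. For $j\in\{0,2\}$ let $\zeta_j(z)=\sign(z)z^j$.

On $[0,1]$, polynomials $Q$ of degree at most $m$ satisfy the Nikolskii and Markov inequalities $\|Q\|_\infty\le(m+1)\|Q\|_2$ and $\|Q'\|_\infty\le2m^2\|Q\|_\infty$. By the first, $[0,z_0]$ carries at most half of $\int_0^1Q^2$. Hence $|Q^{(j)}(0)|\le Cm^5\|Q\|_{L^2[z_0,1]}$, and likewise on $[-1,-z_0]$.

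If $P$ has degree at most $m$, then $P-\zeta_j$ agrees on the two halves of $I$ with two polynomials whose $j$-th derivatives at $0$ differ by $2\cdot j!$. So the distance in $L^2(I)$ from $\zeta_j$ to these polynomials $P$ is at least $1/(C_1m^5)$. Let $\phi_j$ be the normalised residual of the orthogonal projection of $\zeta_j$ onto them, extended by zero. It is odd, supported on $I$, orthogonal to all polynomials of degree at most $m$, and
\begin{equation}\label{eq:profile}
\int\phi_j^2=1,\qquad\int\phi_j\zeta_j\ge\frac1{C_1m^5}.
\end{equation}

\textbf{Step 2: the sphere in $\R^m$.}
Suppose that $n=m$, and let $\mu$ be the uniform probability on the unit sphere. The orthogonal projection $y$ of $x\sim\mu$ on a plane has density proportional to $(1-|y|^2)^{(m-4)/2}$ on the unit disc. This is a polynomial because $m$ is even. The projection $t$ on a line has density $\gamma_m(1-t^2)^{(m-3)/2}$, with $\gamma_m\ge1/2$.

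For each cluster put $\tau=\rho/(C_2m^3)$, where $C_2\ge2$ is so large that $2m\tau^2\le1/(2C_1m^5)$. Assume that $D\ge D_m:=2C_2m^3/z_0$, so that $\rho/D<z_0\tau$. Our test functions have the form
\[
\chi(x)=\phi(\ip wx/\tau)\,\ip vx,\qquad\phi\in\{\phi_0,\phi_2\},\quad|v|=1 .
\]

\emph{Neurons outside the cluster are annihilated.} Let $\alpha=d(a,w)\ge\rho$. Choose orthonormal coordinates on the plane of $w$ and $a$, with $y_1=\ip wx$. Then $|\ip ax|$ is a multiple of $|y_2-qy_1|$, where $|q|=\cot\alpha$, and $\E[\ip vx\,|\,y]$ is linear in $y$. Therefore
\[
\int\chi(x)|\ip ax|\,d\mu=\int\phi(y_1/\tau)\int_{-R}^{R}\sign(y_2-qy_1)P(y_1,y_2)\,dy_2\,dy_1,
\]
where $R=\sqrt{1-y_1^2}$ and $P$ is a polynomial of degree at most $m-2$. On the support we have $|y_1|\le\tau\le\sin\alpha$, so $|qy_1|\le R$. If $\tilde P=\int_0^{y_2}P$, the inner integral equals
\[
\tilde P(y_1,R)+\tilde P(y_1,-R)-2\tilde P(y_1,qy_1).
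\]
The odd powers of $R$ cancel. This is therefore a polynomial in $y_1$ of degree less than $m$, and the outer integral vanishes.

\emph{Test functions of different clusters are orthogonal.} The centres of two disjoint clusters satisfy $\alpha=d(w,w')\ge\rho+\rho'$. Let $y$ be the projection of $x$ on their plane. Then $\E[\ip vx\ip{v'}x\,|\,y]$ is a polynomial of degree at most two in $y$. The parallelogram $\{|\ip wy|\le\tau,\ |\ip{w'}y|\le\tau'\}$ lies in the unit disc, because on it $|y|\le(\tau+\tau')/\sin\alpha\le1$. In the coordinates $t=\ip wy$ and $t'=\ip{w'}y$ we obtain
\[
\int\chi\chi'\,d\mu=\iint_{\R^2}\phi(t/\tau)\,\phi'(t'/\tau')\,P(t,t')\,dt\,dt'=0,
\]
where $\phi'$ is the profile of $\chi'$ and $P$ is a polynomial of degree at most $m-2$.

\emph{The test functions measure the moment.} On the support of $\chi$ we have $|\ip wx|\ge z_0\tau>\rho/D$. There, for each neuron of the cluster, $\ip{a_j}x$ has the sign of $\ip{a_j}w\ip wx$. With $t=\ip wx$ this gives
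\[
\int\chi H\,d\mu=\int\phi(t/\tau)\sign(t)\,\ip vx\ip bx\,d\mu .
\]
For $\phi=\phi_2$ and $v=w$, we have $\int\chi^2d\mu\le\gamma_m\tau^3$ and
\[
\int\chi H\,d\mu=\gamma_m\tau^3\ip bw\int\phi_2\zeta_2\,(1-\tau^2z^2)^{(m-3)/2}\,dz .
\]
For $\phi=\phi_0$ and $v=b^\perp/|b^\perp|$, if $b^\perp\neq0$, we have $\int\chi^2d\mu\le\gamma_m\tau$ and
\[
\int\chi H\,d\mu=\frac{\gamma_m\tau|b^\perp|}{m-1}\int\phi_0\zeta_0\,(1-\tau^2z^2)^{(m-1)/2}\,dz .
\]
Both weights are within $m\tau^2$ of $1$. By \eqref{eq:profile} and the choice of $\tau$, both integrals in $z$ are at least $1/(2C_1m^5)$. Bessel's inequality, applied to each of the two families, now gives
\begin{equation}\label{eq:sphere}
\sum[b]_{w,\rho}^2\le C\sum\bigl(\rho^3\ip bw^2+\rho|b^\perp|^2\bigr)\le m^C\int H^2d\mu .
\end{equation}

\textbf{Step 3: any dimension.}
If $n\le\log p$, embed $\R^n$ in $\R^m$ for an even $m$ with $4\le m\le n+2$. Since $\E\,H(Z)^2=m\int H^2d\mu$, the lemma follows from \eqref{eq:sphere}.

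Otherwise, let $G$ be an $m\times n$ standard Gaussian matrix and $T=G/\sqrt m$. On a fixed plane, $T$ multiplies all lengths by factors in $[0.9,1.1]$, except with probability $2e^{-m/C}$ \citep[Corollary~5.35]{vershynin}. Consider the vectors $a_j$, the centres and the moments. There are at most $6p$ of them. Take $m$ even, of size a large constant times $\log p$. With probability at least $3/4$, the length bounds hold on the span of every two of these vectors. Also $G^{\top}x$ is standard Gaussian for each unit $x$. By Markov's inequality we can thus fix such a $G$ that satisfies
\[
\int H(G^\top x)^2\,d\mu(x)\le2\,\E\,H(Z)^2 .
\]
Here $H(G^\top x)=\sqrt m\sum_js_j|\ip{Ta_j}x|$.

On the planes above, $T$ changes sines of angles by a factor at most $3/2$, and hence changes $d$ by a factor at most $3$. Take $D\ge9D_m$. Then the balls of radius $\rho/3$ about the vectors $Tw$ are disjoint clusters of the neurons $(s_j,Ta_j)$, with parameter $D_m$. They have the same members as before. They also have the same sides, since $a_j/|a_j|$ is within $\rho/D$ of $\pm w$ for each member. Their moments are therefore $Tb$. Finally $|Tb|\ge0.9|b|$, and the distance from $Tb$ to the line of $Tw$ is at least $0.9|b^\perp|$. Apply \eqref{eq:sphere} and use $m\le C\nu$.
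\end{proof}

From now on $D$ has the value given by Lemma~\ref{lem:cluster}.

\subsection{Simplifying a small group of neurons}

The \emph{cost} of a path is the largest distance in $L^2_X$ between the network along it and the initial network.

\begin{lemma}\label{lem:move}
Move two neurons $(s_1,a_1)$ and $(s_2,a_2)$ linearly to $(s_1,a_1')$ and $(s_2,a_2')$. Suppose that $s_1a_1+s_2a_2=s_1a_1'+s_2a_2'$ and that all four vectors lie in $K(w,\rho)$. Then:
\begin{enumerate}[label=(\alph*)]
\item \emph{(Transfer.)} The cost is at most $C[a_1'-a_1]_{w,\rho}$.
\item \emph{(Slide.)} If $s_1=-s_2$, the cost is also at most $C[a_1-a_2]_{w,\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\one_a(x)=\one\{\ip ax>0\}$. Let $\angle(a,w)=\alpha\le2\rho$. The set $\{\one_a\ne\one_w\}$ is a double wedge of angle $\alpha$. Polar coordinates in a plane containing $a$ and $w$ give
\[
\E[\ip wZ^2;\one_a\ne\one_w]\le C\alpha^3,\qquad\E[\ip vZ^2;\one_a\ne\one_w]\le C\alpha\quad(|v|=1).
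\]
By Definition~\ref{def:reg}(ii), it follows that $\|\ip b\cdot(\one_a-\one_w)\|\le C[b]_{w,\rho}$ for every $b$. Now $\sigma_a-\sigma_{a'}=\int_0^1\ip{a-a'}\cdot\,\one_{a'+t(a-a')}\,dt$. So for all $a,a'$ in the convex hull of $K(w,\rho)$,
\begin{equation}\label{eq:basic}
\|\sigma_a-\sigma_{a'}-\ip{a-a'}\cdot\one_w\|\le C[a-a']_{w,\rho}.
\end{equation}
For (a), apply \eqref{eq:basic} to the current and initial vectors of each neuron. The two terms containing $\one_w$ cancel. For (b), apply it to the current vectors of the two neurons, whose difference is constant.
\end{proof}

By (N1), both bounds hold with $\lesssim$ if the four vectors lie in $K(w,\rho')$, or in $K(-w,\rho')$, for some $\rho'\lesssim\rho$.

\begin{lemma}\label{lem:local}
Let $(s_i,a_i)$ be a neuron, $0<r\le\pi$, $\delta>0$ and $\mathcal B=B(a_i,r/4)$. Suppose that:
\begin{itemize}
\item $\mathcal B$ contains at most $16$ neurons, no two of them parallel;
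\item every cluster contained in $\mathcal B$ satisfies $[b]_{w,\rho}\le\delta$;
\item some neuron $l$ outside $\mathcal B$ has $s_l=s_i$ and $\angle(a_l,a_i)\le2r$.
\end{itemize}
Then there is a path of cost $\lesssim\delta$ that moves only $l$ and the neurons in $\mathcal B$, and creates among them a free neuron or a linear pair.
\end{lemma}

\begin{proof}
\textbf{A tree of clusters.}
Each node will be a cluster in $\mathcal B$. Its centre $w$ lies on the line of one of its neurons and makes an acute angle with $a_i$.

Among the radii $\rho=(r/4)D^{-j}$, $0\le j\le15$, there is one for which no neuron is at distance in $(\rho/D,\rho)$ from $a_i$. The ball $B(a_i,\rho)$ is the root.

Consider a node with at least two neurons, and let $\Delta>0$ be their largest mutual distance. There are at most $120$ mutual distances. So for some $\rho'=\Delta D^{-j}$, $1\le j\le121$, none of them lies in $(\rho'/D,\rho')$. Being within distance $\rho'/D$ is then an equivalence relation on these neurons, with at least two classes. The children of the node are the balls of radius $\rho'$ about one member of each class. They lie in the parent ball, because $D\ge4$, and they are clusters. Their radius satisfies $\rho'\le\Delta\lesssim\rho'$. The leaves of the tree contain one neuron each.

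Every node $B(w,\rho)$ has a \emph{neighbour}: a neuron outside it, which we may move, at distance $\lesssim\rho$ from $w$. For the root this is $l$. For another node it is a neuron of a different child of its parent.

The division into sides is the same in all nodes, so $b_+$ and $b_-$ are additive over children. Call two neurons of a node \emph{alike} if they have the same sign and side. Call a node \emph{heavy} if $[b_+]_{w,\rho}$ or $[b_-]_{w,\rho}$ exceeds $33\delta$. In that case both exceed $32\delta$, so both sides are non-empty. Call a node \emph{plain} if it is not heavy and has no two alike neurons. Leaves are plain.

\medskip\noindent
\textbf{Case 1.} \emph{A plain node $B(w,\rho)$ contains a neuron $j$, and some movable neuron $j'$ outside it has $s_{j'}=s_j$ and $\angle(a_j,a_{j'})\lesssim\rho$.}

By symmetry assume that $j$ is on the positive side. If it is alone there, then $[a_j]_{w,\rho}=[b_+]_{w,\rho}\le33\delta$. Otherwise that side has exactly one more neuron, of opposite sign. Slide the two to $\lambda w$ and $\lambda w-s_jb_+$ respectively, where $\lambda\ge0$ and $[\lambda w]_{w,\rho}=4[b_+]_{w,\rho}$. By (N3) this costs $\lesssim\delta$. In both situations we now have $[a_j]_{w,\rho}\lesssim\delta$. The transfer $(a_j,a_{j'})\to(0,a_j+a_{j'})$ frees $j$ at cost $\lesssim\delta$.

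\medskip
If all nodes are plain, Case 1 applies to the root, with $j=i$ and $j'=l$. Otherwise take a node $B(w,\rho)$ that is not plain but whose children are. If it contains two alike neurons, these lie in different children, and Case 1 applies to one of those.

So we may assume that this node is heavy and has no alike neurons. Each side then consists of one neuron, or of two with opposite signs. All of them lie in $K(\pm w,\Delta)$, and $\Delta\le\rho$. Summing over the children and using (N1),
\begin{equation}\label{eq:inner}
[b_+]_{w,\Delta}+[b_-]_{w,\Delta}\lesssim\delta .
\end{equation}

\noindent
\textbf{Case 2.} \emph{The node has four neurons.}
Choose $\lambda>0$ with $[\lambda w]_{w,\Delta}=4\max_\pm[b_\pm]_{w,\Delta}$. Slide the positive side to $(1,\lambda w)$ and $(-1,\lambda w-b_+)$. Slide the negative side to $(-1,-\lambda w)$ and $(1,-\lambda w+b_-)$. By (N3) and \eqref{eq:inner}, this costs $\lesssim\delta$. The neurons $(1,\lambda w)$ and $(-1,-\lambda w)$ form a linear pair.

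\medskip\noindent
\textbf{Case 3.} \emph{The node has three neurons.}
By symmetry assume that the negative side is a single neuron $(s,a)$, so $b_-=sa$. Since the node is heavy, there is a least $\rho'\in[\Delta,\rho]$ with $[a]_{w,\rho'}\ge4\delta$. Either equality holds or $\rho'=\Delta$, so $[a]_{w,\rho'}\lesssim\delta$ by \eqref{eq:inner}. Moreover $[b]_{w,\rho'}\le\delta$. By (N3),
\[
-sb_+=-a-sb\in K(w,5\rho').
\]
Slide the positive side to $(-s,-sb_+)$ and $(s,0)$. This frees a neuron at cost $\lesssim[b_+]_{w,\rho'}\lesssim\delta$.

\medskip\noindent
\textbf{Case 4.} \emph{The node has two neurons.}
Let $(s_3,a_3)$ be its neighbour. Replacing $w$ by $-w$ if necessary, assume that $\ip{a_3}w\ge0$. Let $(s_1,a_1)$ be the neuron on the positive side and $(s_2,a_2)$ the other one.

If $s_1=s_2$, then $|b|=|a_1-a_2|\ge|a_1|$. By (N2) this gives $[b]_{w,\rho}\ge\frac12[a_1]_{w,\rho}>\delta$, which is impossible. Hence $s_2=-s_1$ and $b=s_1(a_1+a_2)$.

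Put $\rho'=\max\{\rho,\angle(a_3,w)\}\lesssim\rho$ and $\delta'=(\rho'/\rho)^{3/2}\delta\lesssim\delta$. By (N1) and (N2), $[b]_{w,\rho'}\le\delta'$ and $[a_1]_{w,\rho'}\ge16\delta'$.
\begin{itemize}
\item If $[a_3]_{w,\rho'}\ge4\delta'$, the transfer $(a_1,a_3)\to(a_1-s_1b,\,a_3+s_3b)$ turns $a_1$ into $-a_2$. This creates a linear pair.
\item If $[a_3]_{w,\rho'}<4\delta'$, the transfer $(a_1,a_3)\to(a_1+s_1s_3a_3,\,0)$ frees a neuron.
\end{itemize}
In both cases (N3) keeps the vectors in $K(w,5\rho')$, so the cost is $\lesssim\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prune}}

First move the neurons of $f$ slightly, so that their vectors are non-zero and pairwise non-parallel. The cost can be made less than $\|f-g\|/\sqrt p$. This changes $\|f-g\|$ by at most a factor $2$, and only affects the constants below. We keep the name $f$. We take $C_0$ so large that $p/C_0+4\le p/16$ and $36k\le p/240$.

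\paragraph{Step 1: passing to an even function.}
Since $2\sigma(z)=|z|+z$, we can write $2(f-g)=H_0+\ip v\cdot$. Here $H_0$ is the signed sum of the functions $|\ip{a_j}\cdot|$ over the non-zero neurons of $f$ and $-g$. Let
\[
H(x)=H_0(x)+|Mx_1+\ip vx|-|Mx_1| .
\]
As $M\to\infty$, this converges in $L^2_Z$ to the even function that equals $2(f-g)$ on $\{x_1>0\}$. By Definition~\ref{def:reg}(i), we can fix $M$ with $\E\,H(Z)^2\le9\kappa\|f-g\|^2$.

Apply Lemma~\ref{lem:cluster} to the neurons of $H$. At most $p/C_0+2$ of them do not belong to $f$, and we call these \emph{foreign}. We obtain a number
\[
0<\delta\lesssim\sqrt{\kappa/p}\,\|f-g\|
\]
such that every family of disjoint clusters has at most $p/16$ members with $[b]_{w,\rho}>\delta$.

\paragraph{Step 2: many good balls.}
Let $J$ be a set of at least $p/2$ neurons of $f$ with the same sign. For $i\in J$, let $r_i$ be the smallest angle between $a_i$ and another vector of $J$, attained at $l(i)$. The open spherical caps of radius $r_i/2$ about the vectors $a_i$ are disjoint.

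Put $\mathcal B_i=B(a_i,r_i/4)$. If $\mathcal B_i$ meets $\mathcal B_j$, with $j\ne i$ and $r_j\ge r_i$, then $-a_i$ points into the cap about $a_j$. For each $i$ this happens for at most one $j$. Colouring the balls in order of decreasing radius, we can thus use two colours so that intersecting balls get different ones. Hence at least $p/4$ of the balls are pairwise disjoint. From these, discard:
\begin{itemize}
\item those with more than $16$ neurons of $f$, at most $p/16$ in number;
\item those with a foreign neuron, at most $p/C_0+2$;
\item those containing a cluster with $[b]_{w,\rho}>\delta$, at most $p/16$;
\item those with $r_i>2\pi/3$, at most $2$.
\end{itemize}
At least $p/16$ indices remain. For each of them $l(i)$ lies outside $\mathcal B_i$, since $\pi-r_i\ge r_i/2$.

\paragraph{Step 3: many disjoint groups.}
Divide the remaining indices into classes according to the value of $l(i)$. If $i$ is alone in its class, keep it and call $l(i)$ its \emph{helper}. Split each larger class into pairs, leaving out at most one index. In each pair keep an index $i$ with the larger value of $r_i$, and make the other one its helper. The angle between the two is at most $2r_i$.

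At least $p/48$ indices are kept. Each satisfies the hypotheses of Lemma~\ref{lem:local}, with its helper as $l$. Each neuron is the helper of at most two kept indices.

The \emph{group} of a kept index $i$ consists of its helper and the neurons in $\mathcal B_i$. Join two kept indices if their groups meet. The helper of $i$ lies in at most one of the balls, and is shared with at most one other index. So this graph has at most twice as many edges as vertices. By Tur\'an's theorem, it has an independent set containing a fifth of the vertices. We have found at least $p/240$ disjoint groups, each of at most $17$ neurons.

\paragraph{Step 4: adding the errors in squares.}
Select $36k$ of these groups. By Lemma~\ref{lem:local}, each can be simplified at cost at most $\eta\lesssim\delta$, independently of the others. Let $h_j$ be the final change in the function caused by simplifying group $j$. It is a network of width at most $34$, and $\|h_j\|\le\eta$. After $N$ simplifications, merging all the linear pairs created frees at least $N-1$ neurons in total.

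Order the groups by the value of $\ip\psi{h_j}_X$, and cut the list into $k$ consecutive blocks of $36$. Treat the blocks one after another. For block $q$, first simplify its $36$ groups. Then choose an index $j_q$ in the block uniformly at random, independently of earlier choices. Use $34$ free neurons to add $-36\,t\,h_{j_q}$ to the network, with $t$ going from $0$ to $1$. Enough free neurons are available, since $36q-1-34(q-1)\ge34$. At the end, at least $2k-1\ge k$ neurons are free.

The net change caused by block $q$ is
\[
S_q=\sum_{j\in\text{block }q}(h_j-h_{j_q}).
\]
The $S_q$ are independent and centred, with $\|S_q\|\le72\eta$. By Doob's inequality,
\[
\E\max_{q\le k}\|S_1+\dots+S_q\|^2\le4k(72\eta)^2 .
\]
Fix a choice of the $j_q$ for which the maximum is at most this bound. Next, $|\ip\psi{S_q}_X|$ is at most $36$ times the range of $\ip\psi{h_j}_X$ within block $q$. Because of the ordering, these ranges sum to at most $2\eta\|\psi\|$. Finally, while a block is being treated, the network stays within $72\eta$ of its value at the start of that block. Along the whole path, therefore,
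\[
\|e_t\|\le C\sqrt k\,\eta,\qquad|\ip\psi{e_t}_X|\le C\eta\|\psi\| .
\]
Since $\eta\lesssim\sqrt{\kappa/p}\,\|f-g\|$, the theorem follows for large $C_0$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:lift}]
Follow the path of Theorem~\ref{thm:prune} to a network $\tilde f$ with $k$ free neurons. Grow the neurons of $g$ in these places while shrinking all others to zero, so that the function is $(1-t)\tilde f+tg$. It stays within $\|\tilde f-f\|$ of $[f,g]$.

It remains to reach $\theta'$ without changing the function. A neuron can be moved to any free place, by growing a copy while shrinking the original. As $p\ge3k$, we can in this way bring the neurons of $g$ to their places in $\theta'$. We then undo the normalisation $u_i=\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take two points of $\Omega(c)$. Since $c>E_k$, there is a parameter $\theta'$ with at most $k$ non-zero output weights and $E(\theta')<c$. After a small perturbation, its function $g$ differs from the functions of both points. It suffices to join each point to $\theta'$.

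Let $f$ be the function of one of them, so that $\|f-g\|\le2\sqrt c$. Use the path of the preceding proof, with $\psi=f-f^*$. On its first part,
\[
E(\theta_t)=\|\psi\|^2+2\ip\psi{e_t}_X+\|e_t\|^2\le c+c\sqrt{\frac\Lambda p}+c\,\frac{\Lambda k}{4p}\le(1+\varepsilon)c .
\]
On the segment from $\tilde f$ to $g$ the same bound holds by convexity. Afterwards the function is constant.

For the second statement, suppose that $\max\{E(U),E_k\}<c':=c/(1+\varepsilon)$. Then $U$ meets $\Omega(c')$, so by the first statement it contains $\Omega(c')$. Hence $E(U)=E_p$, and $U$ is not spurious.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:teacher} and~\ref{cor:conn}]
The first is the case $E_k=0$ of Theorem~\ref{thm:main}.

For the second, let $c_0=\max\{E(\theta),E(\theta')\}$. If $c_0\ge\|f^*\|^2$, shrink the output weights to zero, change $W$, and grow the new output weights. By convexity this path has no barrier. Otherwise apply Theorem~\ref{thm:main} with $c$ decreasing to $\max\{c_0,E_k\}\le\|f^*\|^2$. This gives
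\[
\beta_p\le\varepsilon\|f^*\|^2+E_k .
\]
For $k=\lceil\sqrt p\,\rceil$ we have $\varepsilon\le3\Lambda/\sqrt p$, and both terms tend to zero. Under the additional hypothesis, $\|f^*\|\le B$, and Maurey's lemma gives $E_k\le B^2/k$ \citep[Lemma~1]{barron}.
\end{proof}

\section{Proofs of Section~\ref{sec:neg}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $h\in V_q$, the function $\bar h(t)=h(1,t)$ is piecewise affine with at most $q$ break points. Moreover $\|h\|^2\ge C^{-1}\int_{-4}^4\bar h^2$. Conversely, let $F$ be continuous and piecewise affine, with $q$ break points $t_j$ and support in $[-4,4]$. Then $F(t)=\sum_ju_j\sigma(t-t_j)$, with $\sum u_j=\sum u_jt_j=0$. So $F=\bar h$ for the even network $h(x)=\sum_ju_j\sigma(x_2-t_jx_1)$, and $\|h\|^2\le C\int F^2$.

For $q\ge3$, let $F_q$ be such a function with break points $j/(q-1)$, $0\le j<q$. Let it take the value $(-1)^j$ at the interior ones and vanish outside $(0,1)$. Then $\int F_q^2=1/3$. The $q$ open intervals of length $1/(q-1)$ centred at the break points are disjoint. On each of them, the squared $L^2$ distance from $F_q$ to the affine functions is at least $1/(Cq)$. Let $f$ be the even network with $\bar f=F_p$.

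(a) Let $g$ be the even network with $\bar g(t)=F_k(t-2)$, so that $0<\|f-g\|\le C$. For $h\in V_p$, the function $\bar h$ is affine on at least $k$ of the $p+k$ intervals belonging to $f$ and $g$. Hence $\|h-(f+g)/2\|^2\ge k/(Cp)$. On any path from $f$ to $g$ there is an $h$ for which $h-(f+g)/2$ is orthogonal to $f-g$. Its nearest point in $[f,g]$ is the midpoint.

(b) Functions $F$ as above with five prescribed break points in $[2,3]$ form a space of dimension three. So one of them gives an even network $g\ne0$ that is orthogonal to $x_1$ and $x_2$ on the half-plane $\{x_1>0\}$. By evenness, the same holds on the opposite half-plane. Let $Y=f(X)+g(X)$.

Suppose that $h\in V_p$ and $\|h-f\|^2<1/(C_3p)$, with $C_3$ large. Then each of the $p$ intervals of $f$ contains a break point of $\bar h$. This accounts for all the neurons of $h$, so $h$ is linear on each of the two sectors that support $g$. Thus $\ip hg_X=0=\ip fg_X$, and the excess risk of $h$ is $\|h-f\|^2+\|g\|^2$.

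Put $c=\|g\|^2+1/(2C_3p)$. By continuity, the component $U$ of $\Omega(c)$ containing $f$ stays in the neighbourhood just described, so $E(U)=\|g\|^2$. Scale $g$ so that $\|g\|=2\|f\|$. Then $E_5\le\|f\|^2=E(U)/4$, which proves (b).

(c) Set the values of $F_p$ at its last five interior break points to zero. This gives $f'\in V_{p-5}$ with $\|f-f'\|^2\le C_4/p$. In the construction of (b), scale $g$ so that $\|g\|^2=2C_4/p$. Since $f'+g\in V_p$, we have $E_p\le C_4/p<E(U)$. So $U$ is spurious, and $c/E(U)=1+1/(4C_3C_4)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:irregular}]
Use coordinates $x_0,\dots,x_p$ with standard basis $e_0,\dots,e_p$. Let $Y=\sigma(X_0)$ and $f(x)=\sum_{i=1}^p\sigma(x_i)$. For each $S\subset\{1,\dots,p\}$ of size one or two, choose $p$ linearly independent points with
\[
x_0=\sum_{i\in S}x_i,\qquad x_i>0\ \ (i\in S),\qquad x_i<0\ \ (i\notin S,\ i\ge1).
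\]
At these points $f$ equals the label. Give them equal masses with total $1-\eta$. Give mass $\eta\le1/2$ to the point $(1,-1,\dots,-1)$.

Consider the networks with neurons $(1,e_i+b_i)$, where $\sum|b_i|^2\le r^2$. Take $r>0$ so small that no pre-activation changes sign on the data. The error at the last point is then $1$, and at a point $x$ of type $S$ it is $\ip{\sum_{i\in S}b_i}x$.

Suppose that all errors of the second kind vanish. The singletons give $b_i=\lambda_i(e_0-e_i)$ for some $\lambda_i$. The pairs require $b_i+b_j$ to be a multiple of $e_0-e_i-e_j$, which forces $\lambda_i=\lambda_j=0$. Hence, on this neighbourhood,
\[
E\ge\eta+\gamma\sum_i|b_i|^2
\]
for some $\gamma>0$ independent of $\eta$, with $E=\eta$ at $f$. Put $c=\gamma r^2/2$ and choose $0<\eta\le c/M$. A path in $\Omega(c)$ starting at $f$ cannot leave the neighbourhood. So its component has bottom $\eta$, whereas $E_p=0$.
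\end{proof}

\section{Proof of Lemma~\ref{lem:examples}}

Since $A$ can be rescaled, it suffices to prove (i) and (ii) with two constants whose product is at most $\kappa$.

(a) If $X$ is rotation invariant and $h$ is homogeneous, then $\E\,h(X)^2=n^{-1}\E|X|^2\,\E\,h(Z)^2$.

(b) Rescale to $\delta=1$. By Jensen's inequality, the density of $S+Z$ with respect to the law of $Z$ is
\[
\E\exp(\ip Sx-|S|^2/2)\ge e^{-R^2/2}.
\]
This gives (i) with constant $e^{R^2/2}$. Next, $|x-s|^2\ge|x|^2/2-|s|^2$. So every marginal of dimension at most three is bounded by $2^{3/2}e^{R^2/2}$ times the corresponding marginal of $\sqrt2Z$. This gives (ii) with constant $2^{5/2}e^{R^2/2}$.

(c) The map $t\mapsto(1,t)/\sqrt{1+|t|^2}$ sends $(1+|t|^2)^{-n/2}dt$ to the surface measure of a hemisphere. By homogeneity, $\E\,h(1,T)^2$ is therefore a fixed multiple of $\E[h(Z)^2\one\{Z_1>0\}]$.

(d) The law of $X$ lies between multiples of the uniform measures on two centred balls. Apply the identity in (a) to each. \qed

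\end{document}
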